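# From Bilinear to Linear Programs in Transient Attack Detection: A Sharp Trade-off Between Filter Outputs and Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data injection attack that passes a static consistency test may still leave a trace in the transient of a dynamic residual. For linear discrete-time systems and stationary attacks in a polyhedron, Pan, Palensky and Mohajerin Esfahani expressed the best worst-case transient sensitivity as a bilinear program. They obtained an exact linear program and a Nash equilibrium only for the steady state. We determine when the transient design is tractable. Suppose the filter has $p$ outputs and degree $d_N\ge d$. If $p(d_N-d+1)\ge d+1$, one linear program yields a filter whose worst-case sensitivity is at least that of any degree-$d$ design, even one chosen with knowledge of the attack. Thus $d+1$ outputs give an exact convex reformulation and a Nash equilibrium, and one output suffices at degree $2d$. For every fixed triple $(p,d,d_N)$ that violates the inequality, it is NP-hard to distinguish instances in which a scalar filter of degree $d$ detects all admissible attacks from instances in which no $p$-output filter of degree $d_N$ does. When the measurement matrix has full column rank, one linear program of degree two decides whether any filter detects all admissible attacks, whereas the same question for scalar filters of degree one is NP-hard.

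## 1. Introduction

Control centers screen their measurements by checking each snapshot against a static model. An adversary who knows the measurement matrix can corrupt several sensors together and pass this check [7]. The corrupted data may nevertheless be inconsistent with the evolution of the plant, sometimes only for a few samples after the attack begins. This article concerns the design of filters that exploit those samples.

**Literature on robust residual generation.** Residual generators for linear differential-algebraic models are parametrized by the polynomial vectors that annihilate the unknown signals [11]. This parametrization supports designs based on optimization [10]. Pan, Palensky and Mohajerin Esfahani [12] used it to formulate a game between a scalar filter and an attacker who selects a bias from a polyhedron. Their Theorem 4.3 reformulates the transient game as a bilinear program. Their Corollary 4.4 bounds its value from below by linear programs, with no estimate of the loss. Their Theorem 4.7 gives an exact linear program and a Nash equilibrium for the steady-state game. In their 39-bus study, however, the steady-state value is zero, so robust detection rests on the transient. The subsequent work [13] uses the same linear programs. To our knowledge, the following question has remained open:

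> *How many outputs, and how much additional degree, does a filter need before the optimal transient performance can be attained in polynomial time?*

**Related work.** Nullspace methods for fault detection filters of least order are surveyed in [15]. Vector-valued residuals for multivariate faults appear in [3], and observers against worst-case bias injection appear in [4]. The last two papers use other performance criteria and solve their design problems by iterative schemes.

Several of our tools have earlier sources. We describe the convex hull of a union of polytopes as in Balas [1]. The hardness proof encodes Boolean variables in one real number with geometric weights, an idea of Matsui [9], and combines it with the Sherali–Adams relaxation [14]. Guruswami, Ren and Tang [6] use pseudo-moment matrices to prove hardness of distinguishing rank one from large rank. Both dimensions of their matrices grow, whereas we need a gap between rank one and full rank for real matrices with a fixed number of columns. Our convergence estimate adapts the convexity argument behind the geometric convergence of constrained controllable sets [2, 8].

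**Our contributions.** We keep the setting of [12]: a known linear model, stationary attacks in a non-empty polyhedron, and sensitivity measured by the largest coefficient of the attack response polynomial. For a filter with $p$ outputs and degree $d_N$, compared with designs of degree $d\le d_N$, the answer is governed by the condition

$$p\,(d_N-d+1)\ \ge\ d+1. \tag{$\star$}$$

(i) Under $(\star)$, one linear program yields a filter that attains at least the minimax value of degree $d$, and hence at least the value of the bilinear program of [12]. For $d_N=d$ this gives an exact convex reformulation and a Nash equilibrium for the transient game with $d+1$ or more outputs (Theorem 3.3).

(ii) For every fixed triple that violates $(\star)$, retaining any positive sensitivity is NP-hard, even if a scalar filter of degree $d$ has sensitivity at least one (Theorem 3.4). In particular, the bilinear program is NP-hard to approximate within any factor at every fixed positive degree. Together with (i), this classifies the complexity of the existence problem (Corollary 3.5).

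(iii) As a complement, we bound the loss in one of the linear programs of [12]. Its value is positive whenever robust detection is possible, provided the degree is at least twice a structural index of the model. It also converges geometrically to the minimax value over all degrees (Theorem 3.6).

Section 2 states the problem and Section 3 presents the results. Section 4 gives examples of sharpness. The proofs of the theorems are in the appendix.

**Notation.** The coefficient of $q^i$ in a polynomial matrix $N(q)$ is $N_i$, and $\|N\|_\infty$ is the largest absolute entry of any coefficient. For a constant matrix, $\|M\|_1$ is the largest absolute column sum. A filter "of degree $d$" has degree at most $d$. Complexity statements refer to rational data encoded in binary.

## 2. Problem Statement

### 2.1. System and filter modeling

Consider the closed-loop system

$$X[k+1]=A_{cl}X[k]+B_w w[k]+B_f f[k],\qquad Y[k]=CX[k]+D_f f[k], \tag{1}$$

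for $k\ge0$, with unknown initial state, unknown disturbance $w$ and attack $f$. If the attack reaches the plant through a feedback $u=KY$ with input matrix $B_u$, then $B_f=B_uKD_f$. An attack is *statically stealthy* if $D_ff\in\operatorname{Im}(C)$. With the forward shift $q$ and $x=[X^\top\ w^\top]^\top$, the model reads $H(q)x+LY+Ff=0$, where

$$H(q)=H_0+qH_1=\begin{bmatrix}A_{cl}-qI&B_w\\ C&0\end{bmatrix},\qquad L=\begin{bmatrix}0\\-I\end{bmatrix},\qquad F=\begin{bmatrix}B_f\\ D_f\end{bmatrix}.$$

**Assumption 2.1 (Admissible attacks).** The attack is zero up to an unknown time and equals $F_{\mathrm b}\alpha$ afterwards. The matrix $F_{\mathrm b}$ is given, and $\alpha$ belongs to a non-empty, possibly unbounded, polyhedron $\mathcal A=\{\alpha: A\alpha\ge b\}$.

Put $G=FF_{\mathrm b}$. An *annihilator* is a polynomial row vector $N$ with $N(q)H(q)=0$. A filter with $p$ outputs is a matrix $N$ whose $p$ rows are annihilators. Its residual is $a(q)^{-1}N(q)LY$, where $a$ is a stable scalar polynomial of sufficient degree. Since $N(q)LY=-N(q)Ff$, the residual is decoupled from $x$.

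**Definition 2.2 (Robust filter, after [12]).** A filter $N$ is *robust* if $N(q)G\alpha$ is a non-zero polynomial vector for every $\alpha\in\mathcal A$.

### 2.2. Challenge: the transient game

Let $\mathcal N_d$ be the set of annihilators of degree $d$ with $\|N\|_\infty\le1$, and let $\mathcal N_d^p$ be the set of filters with $p$ rows in $\mathcal N_d$. Any other coefficient bound only rescales the values below. The payoff is $\mathcal J(N,\alpha)=\|N(q)G\alpha\|_\infty$. Define

$$\gamma(p,d)=\max_{N\in\mathcal N_d^p}\ \min_{\alpha\in\mathcal A}\mathcal J(N,\alpha),\qquad \varphi(d)=\min_{\alpha\in\mathcal A}\ \max_{N\in\mathcal N_d}\mathcal J(N,\alpha). \tag{2}$$

Both minima are attained, by Lemma 3.1 below. The outer maximum is attained because an infimum of continuous functions is upper semicontinuous. A robust filter with $p$ outputs and degree $d$ therefore exists exactly when $\gamma(p,d)>0$.

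In $\varphi(d)$ the designer knows the attack, so additional rows are of no use. Hence $\gamma(p,d)\le\varphi(d)$ for all $p$. Both values are non-decreasing in their arguments.

In this notation, [12, Theorem 4.3] states that

$$\gamma(1,d)=\max\Big\{b^\top\lambda:\ \sum_{i=0}^d\beta_iN_iG=\lambda^\top A,\ \ \|\beta\|_1\le1,\ \ N\in\mathcal N_d,\ \ \lambda\ge0\Big\}. \tag{3}$$

The products $\beta_iN_i$ make (3) non-convex. The linear programs of [12, Corollary 4.4] fix $\beta$ to a signed unit vector.

## 3. Robust Transient Detection

### 3.1. Preliminaries

**Lemma 3.1 (Duality).** If $\mathcal C$ is a polytope of row vectors that contains $0$, then

$$\min_{\alpha\in\mathcal A}\max_{v\in\mathcal C}vG\alpha=\max\{b^\top\lambda:\ vG=\lambda^\top A,\ v\in\mathcal C,\ \lambda\ge0\},$$

and both optima are attained.

*Proof.* Let $v_j$ be the vertices of $\mathcal C$. The left side is the linear program $\min\{z: z\ge v_jG\alpha\ \forall j,\ A\alpha\ge b\}$, which is feasible and bounded below by zero. The right side is its dual. ∎

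The annihilators form a finitely generated module over $\mathbb R[q]$. The *index* $\nu$ of the model is the least positive integer such that the annihilators of degree $\nu$ generate this module. It is the largest degree in a minimal polynomial basis of the left nullspace of $H$ [5], or one if there is no positive such degree. The next lemma collects standard consequences of the nullspace description; compare [11].

**Lemma 3.2 (Index and detectability).**

(i) For every $d$, we have $\varphi(d)>0$ if and only if $\varphi(\min\{d,\nu\})>0$.

(ii) If $\varphi(\nu)=0$, there is an admissible attack under which every output of (1) is also an attack-free output, for a suitable initial state and disturbance.

(iii) If $C$ has full column rank, then $\nu=1$.

*Proof.* Suppose $\varphi(\nu)=0$, with minimizer $\alpha^\star$. Then $NG\alpha^\star=0$ for all annihilators of degree $\nu$, and hence for all annihilators. With monotonicity, this gives (i).

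It also shows that $G\alpha^\star$ lies in the column space of $H$ over $\mathbb R(q)$. Thus $H(q)\chi(q)=\pi(q)G\alpha^\star$ for a polynomial vector $\chi$ and a scalar polynomial $\pi\ne0$. Write the attack as $f[k]=F_{\mathrm b}\alpha^\star s[k]$ with a step $s$, and solve $\pi(q)z=s$ by forward recursion. Then $H(q)x+LY+Ff=0$ becomes $H(q)(x+\chi(q)z)+LY=0$, which proves (ii).

For (iii), let $C^+$ be a left inverse of $C$, and partition an annihilator as $N=[P\ \ Q]$ according to the rows of $H$. Each $P_i$ satisfies $P_iB_w=0$, so $[P_i\ \ P_i(qI-A_{cl})C^+]$ is an annihilator of degree one. Subtract $q^i$ times this vector from $N$, for every $i$. The remainder is $[0\ \ Q'(q)]$ with $Q'(q)C=0$, and its coefficients are constant annihilators. ∎

### 3.2. Robust filter design: the convex regime

The filter in (3) must serve all coefficient positions at once. We instead design one annihilator $M^{(i)}$ for each position $i$, with a shared coefficient budget:

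$$\begin{aligned}\max_{M^{(0)},\dots,M^{(d)},\,\beta,\,\lambda}\quad& b^\top\lambda\\ \text{s.t.}\quad&\sum_{i=0}^dM_i^{(i)}G=\lambda^\top A,\qquad \sum_{i=0}^d\beta_i=1,\qquad\lambda\ge0,\\ &M^{(i)}(q)H(q)=0,\quad\deg M^{(i)}\le d,\quad\|M^{(i)}\|_\infty\le\beta_i\quad(0\le i\le d).\end{aligned} \tag{4}$$

This is a linear program of size polynomial in $d$ and the data. Several of its annihilators can share one output, once they are shifted so that their designated coefficients are aligned.

**Theorem 3.3 (Exact convex reformulation and Nash equilibrium).** Let $d\ge0$. Under Assumption 2.1, the following hold.

(i) The optimal value of (4) is $\varphi(d)$.

(ii) Let $p\ge1$ and $d_N\ge d$ satisfy $(\star)$. Partition $\{0,\dots,d\}$ into at most $p$ intervals $I$, each with at most $d_N-d+1$ elements. Given an optimizer of (4), put $\beta_I=\sum_{i\in I}\beta_i$. For every interval with $\beta_I>0$, form the row

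$$N^I(q)=\frac1{\beta_I}\sum_{i\in I}q^{\max I-i}M^{(i)}(q). \tag{5}$$

These rows, completed by zero rows, form a filter $N^\star\in\mathcal N_{d_N}^p$ with

$$\min_{\alpha\in\mathcal A}\mathcal J(N^\star,\alpha)\ \ge\ \varphi(d).$$

In particular, $\gamma(1,d)\le\varphi(d)\le\gamma(1,2d)$.

(iii) If $p\ge d+1$, then $\gamma(p,d)=\varphi(d)$. The filter $N^\star$ for $d_N=d$ and any minimizer $\alpha^\star$ of $\varphi(d)$ form a Nash equilibrium:

$$\mathcal J(N,\alpha^\star)\le\mathcal J(N^\star,\alpha^\star)\le\mathcal J(N^\star,\alpha)\qquad\text{for all }N\in\mathcal N_d^p,\ \alpha\in\mathcal A.$$

*Proof.* See Appendix A.1. ∎

### 3.3. Robust filter design: the hard regime

The next theorem shows that $(\star)$ cannot be weakened for any choice of parameters. This remains true if the benchmark is lowered from $\varphi(d)$ to $\gamma(1,d)$.

**Theorem 3.4 (Hardness beyond the threshold).** Fix integers $p\ge1$ and $d_N\ge d\ge1$ with $p(d_N-d+1)\le d$.

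(i) It is NP-hard to distinguish $\gamma(1,d)\ge1$ from $\gamma(p,d_N)=0$, even for models of index $\nu=d$.

(ii) For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\gamma(1,d)\ge1$ from $\gamma(p,d_N)\le\varepsilon$, even when $C$ is invertible.

Both statements hold for systems (1) in which $A_{cl}$ is nilpotent, $B_f$ has the form $B_uKD_f$, and all attacks are statically stealthy.

*Proof.* See Appendix A.2. ∎

The robustness of a given rational filter can be checked by linear programming. Hence, unless P = NP, no polynomial-time algorithm can return a robust scalar filter of degree $2d-1$ whenever one of degree $d$ exists. Theorem 3.3 does so at degree $2d$.

**Corollary 3.5 (Complexity classification).** Fix $p\ge1$ and $d_N\ge0$.

(i) If $p\ge d_N+1$, then $\gamma(p,d_N)$ is computable in polynomial time. Otherwise it is NP-hard to approximate within any constant factor, even when $C$ is invertible.

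(ii) Fix also $\bar\nu\ge1$, and put $d=\min\{d_N,\bar\nu\}$. For models with $\nu\le\bar\nu$, deciding whether a robust filter with $p$ outputs and degree $d_N$ exists takes polynomial time if $(\star)$ holds, and is NP-hard otherwise. For $p=1$, the hard range is $1\le d_N\le2\bar\nu-1$.

*Proof.* For (i), apply both theorems with $d=d_N$. For (ii), condition $(\star)$ gives $\varphi(d)\le\gamma(p,d_N)\le\varphi(d_N)$. The two ends vanish together by Lemma 3.2(i), so (4) decides the question. If $(\star)$ fails, then $d\ge1$ and Theorem 3.4(i) applies. ∎

### 3.4. Scalar filters: the loss of the linear relaxation

Among the linear programs of [12, Corollary 4.4], consider the one that uses the middle coefficient:

$$\ell(d)=\max\{b^\top\lambda:\ N_{\lfloor d/2\rfloor}G=\lambda^\top A,\ N\in\mathcal N_d,\ \lambda\ge0\}. \tag{6}$$

We compare it with $\varphi(\infty)=\inf_{\alpha\in\mathcal A}\sup_d\max_{N\in\mathcal N_d}\mathcal J(N,\alpha)$, the value for a designer who knows the attack and may use any degree.

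**Theorem 3.6 (Guarantees for the middle program).** Under Assumption 2.1, we have $\ell(d)\ge\varphi(\lfloor d/2\rfloor)$ for all $d$. Moreover, there is a constant $\kappa\ge1$, depending only on $H$, such that for all $d\ge2\nu$,

$$\Big(1-(1-1/\kappa)^{\lfloor d/(2\nu)\rfloor}\Big)\varphi(\infty)\ \le\ \ell(d)\ \le\ \gamma(1,d)\ \le\ \varphi(d)\ \le\ \varphi(\infty). \tag{7}$$

If $C$ has a left inverse $C^+$, then $\nu=1$ and one may take $\kappa=\max\{1,\|C^+\|_1,\|A_{cl}C^+\|_1\}$.

*Proof.* See Appendix A.3. ∎

## 4. Examples

### 4.1. Test system: parallel delay lines

The following system serves both the examples and the hardness proof. Fix $d\ge1$, $\delta\ge0$ and a finite set $\mathcal T$. Take $F_{\mathrm b}=I$ and $f=(g,s)$, where $g=(g_{T,j})_{T\in\mathcal T,\,0\le j\le d}$ and $s$ is a possibly empty block of further coordinates. For each $T\in\mathcal T$, with $X_{T,-1}=0$, let

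$$\begin{aligned}X_{T,j}[k+1]&=X_{T,j-1}[k]+g_{T,j}[k]&&(0\le j\le d-1),\\ Y_T[k]&=X_{T,d-1}[k]+g_{T,d}[k],\\ Y'_{T,j}[k]&=\delta X_{T,j}[k]&&(0\le j\le d-2).\end{aligned} \tag{8}$$

Append the block $Z[k+1]=w[k]$, $Y''[k]=Z[k]+f[k]$. It gives $D_f$ a left inverse $D_f^+$, so $B_f=B_uKD_f$ with $B_u=I$ and $K=B_fD_f^+$. The matrix $A_{cl}$ is nilpotent, every attack is statically stealthy, and $C$ is invertible if $\delta>0$.

For an annihilator $N$, let $N^{T,j}$ be its entry on the equation of (8) that contains $g_{T,j}$, and let $N'^{\,T,j}$ be its entry on the equation for $Y'_{T,j}$. The columns of $H$ for $w$ and $Z$ force $N$ to vanish on the appended block. The other columns give

$$N^{T,j+1}=qN^{T,j}-\delta N'^{\,T,j}\quad(0\le j\le d-1),\qquad N'^{\,T,d-1}:=0. \tag{9}$$

These conditions characterize the annihilators, and $N(q)G\alpha=\sum_{T,j}N^{T,j}(q)g_{T,j}$ for $\alpha=(g,s)$. If $\delta=0$, then $N^{T,j}=q^jN^{T,0}$ with $N^{T,0}$ and $N'^{\,T,j}$ ($j\le d-2$) free, so $\nu=d$.

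**Lemma 4.1 (Rank obstruction).** Consider this system with any non-empty polyhedron $\mathcal A$. Suppose $d_N\ge d$ and $p(d_N-d+1)\le d$. Then there are a matrix $W=(W_{T,j})$ and a vector $c\in\mathbb R^{d+1}$ with $\|c\|_\infty=1$ such that

$$\sum_{T,j}W_{T,j}g_{T,j}\ge\gamma(p,d_N)\quad\text{for all }(g,s)\in\mathcal A,\qquad\|Wc\|_\infty\le2d(d+1)\delta.$$

*Proof.* Take an optimal filter, and write $N^{l,T,j}$ for the entries of its row $l$. Apply Lemma 3.1 to the convex hull of the coefficients of its rows and their negatives. This gives numbers $\beta_{l,i}$ with $\sum_{l,i}|\beta_{l,i}|\le1$ such that $W_{T,j}=\sum_{l,i}\beta_{l,i}N_i^{l,T,j}$ satisfies the first inequality.

By (9), $\|N^{l,T,j}-q^jN^{l,T,0}\|_\infty\le d\delta$. The case $j=d$ shows that the coefficients of $N^{l,T,0}$ above degree $d_N-d$ have modulus at most $d\delta$. Let $\pi^{l,T}$ be $N^{l,T,0}$ with those coefficients removed. Then $\|N^{l,T,j}-q^j\pi^{l,T}\|_\infty\le2d\delta$, so

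$$\Big|W_{T,j}-\sum_{l=1}^p\sum_{h=0}^{d_N-d}\pi_h^{l,T}\beta_{l,h+j}\Big|\le2d\delta. \tag{10}$$

The equations $\sum_{j=0}^dc_j\beta_{l,h+j}=0$, indexed by $(l,h)$, are at most $d$ homogeneous equations in $d+1$ unknowns. Choose a solution with $\|c\|_\infty=1$. Combining the differences in (10) with weights $c_j$ gives the second inequality. ∎

### 4.2. Sharpness results

**Example 4.2 (Necessity of $(\star)$ without complexity assumptions).** Take $\delta=0$, $\mathcal T=\{0,\dots,d\}$ and $\mathcal A=\{g:\sum_jg_{j,j}\ge d+1\}$. Every admissible attack has some $g_{T,T}\ge1$. The annihilator with $N^{T,j}=q^j$ on that line and zeros elsewhere shows that $\varphi(d)\ge1$.

Suppose $(\star)$ fails. If $\gamma(p,d_N)$ were positive, the linear form in Lemma 4.1 would have a positive lower bound on the half-space $\mathcal A$. Then $W$ would be a positive multiple of the identity, contradicting $Wc=0$. Hence $\gamma(p,d_N)=0$. In particular, this game has no Nash equilibrium at degree $d$ with $p\le d$ outputs.

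**Example 4.3 (Failure of the relaxation below degree $2\nu$).** Take $\delta=0$, a single line $T$, and $\mathcal A=\{g:\sum_jg_{T,j}\ge d+1\}$. The annihilator $N^{T,j}=q^j$ gives $\gamma(1,d)\ge1$. If an annihilator has degree at most $2d-1$, then $N^{T,0}$ has at most $d$ non-zero coefficients. Every vector $N_iG=(N^{T,0}_{i-j})_{j=0}^d$ therefore has a zero entry and cannot be a non-zero multiple of $\mathbf 1^\top$. All programs of [12, Corollary 4.4] have value zero up to degree $2d-1$.

**Example 4.4 (The geometric rate).** Let $0<\rho\le1/2$, and consider the scalar system with $A_{cl}=B_f=\rho$, $C=D_f=1-\rho$, $B_w=0$, $F_{\mathrm b}=1$ and $\mathcal A=[1,\infty)$. Theorem 3.6 gives $1-1/\kappa=\rho$.

Annihilators $[P\ \ Q]$ of degree $2J$, $J\ge1$, are described by $N_iG=\rho P_i+(1-\rho)Q_i=P_{i-1}$ and $P_{2J}=P_{-1}=0$. Thus $P_{J-1}\le1-\rho^{J+1}$ on $\mathcal N_{2J}$. Equality holds for $Q_J=\dots=Q_{2J}=1$, $Q_{J-1}=-\rho P_{J-1}/(1-\rho)$ and zero lower coefficients. Hence $\ell(2J)=1-\rho^{J+1}$ and $\varphi(\infty)=1$, so the error decays with exactly the ratio in (7).

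### 4.3. Further discussions

*Full column rank measurements.* The static detector and the power system model of [12] assume that $C$ has full column rank, so that $\nu=1$. If $\ell(2)>0$, program (6) returns a robust scalar filter of degree two. If $\ell(2)=0$, then $\varphi(1)=0$ by Theorem 3.6. Lemma 3.2(ii) then provides an admissible attack that no detector without false alarms can detect from $Y$, whether the detector is linear or not. Degree one is the only hard case of the scalar existence problem in this class, although optimizing the sensitivity is hard at every positive degree.

*Scope.* The hard instances are synthetic and contain exponentially small numbers of polynomial bit length. Theorem 3.4 does not exclude efficient methods for particular networks, or additive approximations on well-scaled data. The payoff is that of [12] and does not model measurement noise.

## 5. Conclusion

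For linear systems and stationary attacks in a polyhedron, the inequality $p(d_N-d+1)\ge d+1$ separates transient designs that one linear program provides from designs that are NP-hard. Its two extreme cases are a Nash equilibrium with $d+1$ outputs at degree $d$, and a scalar filter of degree $2d$ with at least the same sensitivity. Whether a similar threshold holds for time-varying attacks or for payoffs that account for noise remains open.

## Appendix: Technical Proofs

### A.1. Proof of Theorem 3.3

The sets $\mathcal C_i=\{N_i:N\in\mathcal N_d\}$ are polytopes symmetric about the origin. If $\mathcal C$ is the convex hull of their union, then

$$\max_{N\in\mathcal N_d}\mathcal J(N,\alpha)=\max_{v\in\mathcal C}vG\alpha.$$

A vector lies in $\mathcal C$ exactly when it lies in $\sum_i\beta_i\mathcal C_i$ for some $\beta\ge0$ with $\sum_i\beta_i=1$. Equivalently, it equals $\sum_iM_i^{(i)}$ for annihilators $M^{(i)}$ of degree $d$ with $\|M^{(i)}\|_\infty\le\beta_i$. Lemma 3.1 now gives (i).

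Each row (5) is a polynomial combination of annihilators. Its degree is at most $d+|I|-1\le d_N$, and the triangle inequality gives $\|N^I\|_\infty\le1$. Its coefficient of $q^{\max I}$ is $\beta_I^{-1}\sum_{i\in I}M_i^{(i)}$. If $\beta_I=0$, then $M^{(i)}=0$ for all $i\in I$. Since the weights $\beta_I$ sum to one, every $\alpha\in\mathcal A$ satisfies

$$\mathcal J(N^\star,\alpha)\ge\sum_{I:\,\beta_I>0}\beta_IN^I_{\max I}G\alpha=\sum_{i=0}^dM_i^{(i)}G\alpha=\lambda^\top A\alpha\ge b^\top\lambda=\varphi(d).$$

This proves (ii). For $d_N=d$ and $p\ge d+1$, we obtain $\mathcal J(N,\alpha^\star)\le\varphi(d)\le\mathcal J(N^\star,\alpha)$ for all $N\in\mathcal N_d^p$ and $\alpha\in\mathcal A$. Taking $N=N^\star$ and $\alpha=\alpha^\star$ shows that $\mathcal J(N^\star,\alpha^\star)=\varphi(d)$, which proves (iii). ∎

### A.2. Proof of Theorem 3.4

We reduce from 3-SAT. Let $\Phi$ be a formula in the variables $\xi_1,\dots,\xi_n\in\{0,1\}$, with three distinct variables per clause. We choose the attack set so that, if $\Phi$ is unsatisfiable, every matrix $W$ certifying positive sensitivity has full column rank. Lemma 4.1 then bounds the sensitivity.

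A *term* is a product of factors $\xi_j$ or $1-\xi_j$ on distinct variables, viewed as a function on $\{0,1\}^n$. The empty product is $1$. Let $\mathcal T_h$ be the set of terms with at most $h$ factors, and let $\mathcal S$ be the linear span of $\mathcal T_{2d+1}$. The *violation term* of a clause is the indicator that the clause is false. We write $[\,\cdot\,]$ for indicators. Set

$$\tau=\frac1{10d},\qquad t=\sum_{j=1}^n\tau^j\xi_j,\qquad\omega=\Big(\frac{\tau^n}5\Big)^d,\qquad\zeta=\frac{\omega}{4d^2},\qquad R=|\mathcal T_{2d+1}|,\qquad\sigma=\zeta^{R+1}.$$

For fixed $d$, both $R$ and the bit length of $\sigma$ are polynomial in $n$.

**Lemma A.1 (Unsatisfiability forces full rank).** Suppose $\Phi$ is unsatisfiable. Let $\mu:\mathcal S\to\mathbb R$ be linear, non-negative on $\mathcal T_{2d+1}$, and zero on all violation terms. For every real polynomial $c(z)=\sum_{j=0}^dc_jz^j$ with $\|c\|_\infty=1$, there is $T\in\mathcal T_d$ with

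$$|\mu(T\,c(t))|\ge\sigma\,\mu(1).$$

*Proof.* The claim is trivial if $\mu(1)=0$, so normalize $\mu(1)=1$. A non-negative function of at most $2d+1$ variables is a non-negative combination of terms in $\mathcal T_{2d+1}$. Hence $\mu$ preserves pointwise inequalities that involve at most $2d+1$ variables in total. We call this property *monotonicity*.

*Step 1: separation of scales.* One of the $R+1$ disjoint intervals $[\zeta^{r+1},\zeta^r)$, $0\le r\le R$, contains no value $\mu(U)$ with $U\in\mathcal T_{2d+1}$. Let $\theta=\zeta^r$ for such an $r$. Every such term is then either *heavy*, with $\mu(U)\ge\theta$, or *light*, with $\mu(U)<\zeta\theta$. We also call the zero function light. By monotonicity, a light term stays light when multiplied by further factors, as long as at most $2d+1$ variables occur.

For $T\in\mathcal T_d$ and a string $a\in\{0,1\}^i$ with $0\le i\le n$, call $(T,a)$ *pinned* if $T$ is heavy and $T[\xi_j\ne a_j]$ is light for every $j\le i$. The term $1$ with the empty string is pinned.

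*Step 2: branching.* Let $(T,a)$ be pinned, with $a$ of length $i$ and $T\in\mathcal T_h$, $h\le d-1$. We claim that $T\xi_j$ and $T(1-\xi_j)$ are both heavy for some $j$.

Otherwise there is $e\in\{0,1\}^n$ such that $T[\xi_j\ne e_j]$ is light for all $j$. The assignment $e$ violates a clause. Let $S$ be its set of variable indices and $V$ its violation term. The pointwise inequality

$$T\le V+\sum_{j\in S}T[\xi_j\ne e_j]$$

involves at most $d+2\le2d+1$ variables. It gives $\mu(T)<3\zeta\theta<\theta$, a contradiction.

Take the least $j$ as in the claim. Then $j>i$, because $(T,a)$ is pinned. For $i<j'<j$, choose $a_{j'}$ so that $T[\xi_{j'}\ne a_{j'}]$ is light. The two pairs

$$\big(T(1-\xi_j),\,(a_1,\dots,a_{j-1},0)\big),\qquad\big(T\xi_j,\,(a_1,\dots,a_{j-1},1)\big)$$

are pinned, and their terms lie in $\mathcal T_{h+1}$.

*Step 3: avoiding the roots.* For a string $a$ of length $i$, put

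$$t_a=\sum_{j\le i}\tau^ja_j,\qquad\Delta_a=\{z\in\mathbb C:|z-t_a|<\tau^i/2\}.$$

Distinct strings of length $i$ have disjoint discs, since their centers differ by a non-zero integer multiple of $\tau^i$. The disc of a proper extension of $a$ lies in $\Delta_a$, since $2\tau^{i+1}+\tau^{i+1}/2<\tau^i/2$.

Consequently, if $\Delta_a$ contains a root of $c$, one of the two pairs from Step 2 has strictly fewer roots in its disc. Start from the term $1$ and the empty string, and repeat this choice while the disc contains a root. After $h$ steps, the term lies in $\mathcal T_h$ and the disc contains at most $d-h$ roots, so Step 2 applies whenever it is needed. We arrive at a pinned pair $(T,a)$ with $T\in\mathcal T_d$ and no root of $c$ in $\Delta_a$. Let $i$ be the length of this string $a$.

*Step 4: the estimate.* Let $z_l$ be the roots of $c$, with multiplicity, and let $c_*$ be its leading coefficient. Since $|t_a-z_l|\ge\tau^i/2\ge\tau^n/2$, we have

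$$1+|z_l|\le2+|t_a-z_l|\le5\tau^{-n}|t_a-z_l|.$$

Therefore $1=\|c\|_\infty\le|c_*|\prod_l(1+|z_l|)\le|c(t_a)|/\omega$, that is, $|c(t_a)|\ge\omega$.

Put $u=\sum_{j>i}\tau^j\xi_j$. Monotonicity gives $0\le\mu(Tu^h)\le(2\tau^{i+1})^h\mu(T)$ for $h\le d$. In

$$c(t_a+u)=c(t_a)\prod_l\Big(1+\frac u{t_a-z_l}\Big),$$

the coefficient of $u^h$ in the product is real and has modulus at most $\binom dh(2\tau^{-i})^h$. Since $(1+4\tau)^d\le e^{2/5}<3/2$,

$$|\mu(T\,c(t_a+u))|\ge|c(t_a)|\,\mu(T)\,\big(2-(1+4\tau)^d\big)\ge\omega\theta/2. \tag{11}$$

It remains to replace $t_a+u$ by $t$. We have $t-t_a-u=\sum_{j\le i}\pm\tau^j[\xi_j\ne a_j]$ and

$$t^h-(t_a+u)^h=(t-t_a-u)\sum_{l=0}^{h-1}t^l(t_a+u)^{h-1-l}.$$

Both $t$ and $t_a+u$ are non-negative combinations of $1,\xi_1,\dots,\xi_n$ with total weight at most one. Because $(T,a)$ is pinned, for $1\le h\le d$ the function $T\,(t^h-(t_a+u)^h)$ is a combination of light terms with total absolute weight at most $h$. Summing over $h$ gives

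$$|\mu(T\,c(t))-\mu(T\,c(t_a+u))|\le d^2\zeta\theta=\omega\theta/4.$$

With (11), this yields $|\mu(T\,c(t))|\ge\omega\theta/4\ge\zeta\theta\ge\sigma$. ∎

*The instance.* Use the system of Section 4.1 with $\mathcal T=\mathcal T_d$ and $s=(s_U)_{U\in\mathcal T_{2d+1}}$. Let $\mathcal A$ consist of all $(g,s)$ such that

$$\sum_{T\in\mathcal T_d}\sum_{j=0}^dg_{T,j}\,T\,t^j=2+\sum_{U\in\mathcal T_{2d+1}}s_UU\quad\text{in }\mathcal S, \tag{12}$$

and $s_U\ge0$ for every $U$ that is not a violation term. In the basis of multilinear monomials, (12) is a rational linear system that can be written down in polynomial time. It is feasible: give $g_{T,0}$ the value $2$ for $T=1$, and set all other coordinates to zero.

*Satisfiable formulas.* Let $\xi^\star$ satisfy $\Phi$. Set $N^{T,j}(q)=T(\xi^\star)q^j$, with all other entries zero. By (9), $N\in\mathcal N_d$ for every $\delta$. All violation terms vanish at $\xi^\star$, so evaluating (12) there gives

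$$\sum_{j=0}^dt(\xi^\star)^j\,N_jG\alpha\ge2\qquad\text{for all }\alpha\in\mathcal A.$$

Since $0\le t(\xi^\star)\le1/2$, the left side is at most $2\mathcal J(N,\alpha)$. Hence $\gamma(1,d)\ge1$.

*Unsatisfiable formulas.* Take $W$ and $c$ from Lemma 4.1. The linear program that minimizes $\sum_{T,j}W_{T,j}g_{T,j}$ over $\mathcal A$ is feasible and has value at least $\gamma(p,d_N)$. A multiplier for (12) is a linear functional $\mu$ on $\mathcal S$, and the Lagrangian is

$$2\mu(1)+\sum_{T,j}g_{T,j}\big(W_{T,j}-\mu(Tt^j)\big)+\sum_Us_U\,\mu(U).$$

By strong duality, there is a $\mu$ that is non-negative on $\mathcal T_{2d+1}$, vanishes on the violation terms, and satisfies

$$W_{T,j}=\mu(Tt^j),\qquad2\mu(1)\ge\gamma(p,d_N).$$

Thus $(Wc)_T=\mu(T\,c(t))$. Lemmas A.1 and 4.1 give $\sigma\mu(1)\le\|Wc\|_\infty\le2d(d+1)\delta$, and so

$$\gamma(p,d_N)\le\frac{4d(d+1)\,\delta}{\sigma}.$$

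For (i), take $\delta=0$. For (ii), decrease $\varepsilon$ to a positive rational number if necessary and take $\delta=\varepsilon\sigma/(4d(d+1))$, which has polynomial bit length. The stated properties of the system were verified in Section 4.1. ∎

### A.3. Proof of Theorem 3.6

Let $\mathcal K_d=\{N_{\lfloor d/2\rfloor}:N\in\mathcal N_d\}$. These symmetric polytopes increase with $d$, as is seen by multiplying $N$ by $q$ when necessary. By Lemma 3.1,

$$\ell(d)=\min_{\alpha\in\mathcal A}\max_{v\in\mathcal K_d}vG\alpha,$$

so $\ell$ is non-decreasing. With a single interval, (5) gives $N\in\mathcal N_{2d}$ with $N_dG=\lambda^\top A$ and $b^\top\lambda=\varphi(d)$. Hence $\ell(2d)\ge\varphi(d)$, which proves the first assertion. In (7), only the first inequality does not follow directly from the definitions.

*The constant $\kappa$.* Let $\mathcal K$ be the set of all coefficients of all elements of $\bigcup_d\mathcal N_d$. It is bounded and symmetric, and $\varphi(\infty)=\inf_{\alpha\in\mathcal A}\sup_{v\in\mathcal K}vG\alpha$.

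Let $v=N_i\in\mathcal K$. By the definition of $\nu$, the annihilator $N$ is a sum of vectors $q^jM(q)$, with each $M$ an annihilator of degree $\nu$. Keep only the summands with $i-\nu\le j\le i$, and multiply by $q^{\nu-i}$. The result is an annihilator of degree $2\nu$ with middle coefficient $v$. Thus $\mathcal K$ lies in the span of $\mathcal K_{2\nu}$. A symmetric polytope is a neighborhood of the origin in its span, so there is $\kappa\ge1$ with

$$\mathcal K\subseteq\kappa\,\mathcal K_{2\nu}. \tag{13}$$

If $C$ has a left inverse, write $N_i=[P_i\ \ Q_i]$ and $P_{-1}=0$. The annihilator equations are $P_iB_w=0$ and $P_iA_{cl}+Q_iC=P_{i-1}$ for all $i$. They show that

$$[P_{i-1}\ \ {-P_{i-1}A_{cl}C^+}]+q\,[P_i\ \ Q_i]+q^2\,[0\ \ P_iC^+]$$

is an annihilator with middle coefficient $v$. Its norm is at most $\max\{1,\|C^+\|_1,\|A_{cl}C^+\|_1\}$, so (13) holds with this value of $\kappa$.

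*The geometric bound.* Up to a shift, annihilators are the finitely supported solutions of

$$N_iH_0+N_{i-1}H_1=0,\qquad i\in\mathbb Z. \tag{14}$$

This recurrence couples only adjacent indices, so two solutions that agree at one index can be joined there.

Put $J=\lfloor d/(2\nu)\rfloor$ and $\rho=1-1/\kappa$. Given $v\in\mathcal K$, take a finitely supported solution $N$ with $N_0=v$ and $\|N\|_\infty\le1$. Every $N_i$ lies in $\mathcal K$. For $0\le j<J$, apply (13) to $N_{j\nu}$ and to $N_{-j\nu}$, and join the outer halves of the resulting solutions to $N$ at these two indices. This gives a solution $S^{(j)}$ of (14) with

$$S_i^{(j)}=N_i\ \ \text{for }|i|\le j\nu,\qquad S_i^{(j)}=0\ \ \text{for }|i|>(j+1)\nu,\qquad\|S^{(j)}\|_\infty\le\kappa.$$

Define $S=\sum_{j=0}^{J-1}a_jS^{(j)}$ with $a_j=(1-\rho)\rho^{J-1-j}$, where $0^0=1$. This solution is supported in $[-J\nu,J\nu]$, and $S_0=(1-\rho^J)v$. For $j\nu<|i|\le(j+1)\nu$,

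$$\|S_i\|_\infty\le\kappa a_j+\sum_{l>j}a_l=\rho^{J-1-j}+\big(1-\rho^{J-1-j}\big)=1.$$

Hence $(1-\rho^J)\mathcal K\subseteq\mathcal K_{2J\nu}\subseteq\mathcal K_d$. Maximizing $vG\alpha$ over these sets and then minimizing over $\alpha$ gives $\ell(d)\ge(1-\rho^J)\varphi(\infty)$. ∎
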